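# Necessary and Sufficient Conditions for Invertibility of the Three-Phase Bus Admittance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the bus admittance matrix (Y-Bus) of a three-phase distribution network is invertible. No artificial shunts are added to the transformer models, and lossless transformers may coexist with capacitors. Under practical wiring assumptions, the nullity of the Y-Bus equals the number of ungrounded zones. Without those assumptions, necessary and sufficient conditions are proved for invertibility under all passive loads and under all capacitance values. For radial feeders with capacitance at every bus, the latter condition becomes a linear-time marking procedure. Finally, the capacitance problem is shown to be coNP-hard in general, even on radial feeders.

## I. Introduction

An invertible Y-Bus is required by 1) the Z-Bus load-flow [1]; 2) certificates for existence and uniqueness of load-flow solutions [2]; and 3) Kron reduction [3], [4]. In three-phase networks, invertibility can fail for two reasons. Transformer windings may leave part of the network without a ground reference, and lossless reactances may resonate with capacitors.

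Bazrafshan and Gatsis [1, Theorem 3] prove invertibility when all lines and transformers are lossy and every connection other than wye-g–wye-g is modified by small shunts, as proposed in [5]. They extend this to constant-impedance loads and, when line charging is neglected, to lossless transformers [1, Theorems 6 and 7]. These conditions are sufficient only, and they concern the modified matrix.

The polyphase results of [3], [4] require invertible branch matrices, which excludes delta–delta transformers. Turizo and Molzahn [6] allow lossless branches and give sufficient conditions for balanced networks. Islands isolated from ground are a known cause of singularity and are treated numerically in [7]. The recent DistFlow model of [8] handles delta windings by assuming that zero-sequence components are negligible.

The closest work on resonance concerns networks of scalar oscillators [9], [10]. Koerts *et al.* [9] ask whether a graph with damped and undamped nodes is free of undamped modes for all parameter values. They show that zero forcing decides this on trees, give an algorithm for graphs with few cycles, and prove that the associated coloring problem is NP-complete. Their model does not include rank-deficient or phase-mixing elements. To our knowledge, no exact condition is available for three-phase networks with such elements.

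This paper provides exact conditions. First, the null space of the unmodified Y-Bus is identified, together with the fewest groundings that remove it. The main theorem of [1] follows as a special case.

Second, the networks whose Y-Bus is invertible for all passive loads, or for all capacitances, are characterized. Arbitrary meshes, missing phases, and step-voltage regulators (SVRs) are allowed. The load test takes polynomial time. So does the capacitance test if only boundedly many lossless elements lie on loops or lack full-rank terminal capacitance.

Third, an unbounded number of exceptions of either kind makes the capacitance problem coNP-hard. In particular, unlike the scalar problem of [9], it is hard on trees.

*Paper organization:* Sections II and III give the notation and models. Section IV computes the null space. Section V treats unknown loads and capacitances. Section VI gives examples, and Section VII concludes.

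## II. Modeling Notations

The network is a graph with slack bus $\mathrm S$; parallel edges are allowed. Bus $n$ has phase set $\Omega_n\subseteq\{a,b,c\}$, and $J=\sum_{n\ne \mathrm S}|\Omega_n|$. A vector $x\in\mathbb C^J$ has blocks $x_n$, and we set $x_{\mathrm S}=0$. Conditions stated for all $n$ refer to non-slack buses. The all-ones vector is $\mathbf 1$.

A matrix is *passive* if it is complex symmetric and its real part is positive semidefinite. Define
$$
\Pi=I-\tfrac13\mathbf 1\mathbf 1^T,\qquad 
\Gamma=\frac1{\sqrt3}\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix},
$$
and let $\Gamma_2$ consist of the first two rows of $\Gamma$. All three matrices have null space $\operatorname{span}(\mathbf 1)$. Moreover, $\Gamma^T\Gamma=\Pi$ and $\Pi\Gamma=\Gamma$.

## III. Series Elements and Y-Bus Construction

Following the connection-matrix approach of [11], an edge $e=(n,m)$ is described by real matrices $P_{en},P_{em}$ and a complex symmetric admittance $D_e$. The voltage across $D_e$ is
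$$A_ex=P_{en}x_n-P_{em}x_m .$$
Table I lists these matrices. There, $E$ selects the phases that the element uses at the given bus, $Z$ is the line impedance, and $y_t$ is the leakage admittance.

**Table I. Series elements**

| Element ($n$–$m$) | $P_{en}$ | $P_{em}$ | $D_e$ |
|---|---|---|---|
| Line | $E$ | $E$ | $Z^{-1}$ |
| Ideal SVR with its line | $A_{\rm v}^{-1}E$ | $E$ | $Z^{-1}$ |
| Wye-g–wye-g | $E$ | $E$ | $y_tI$ |
| Wye-g–delta | $I$ | $\Gamma$ | $y_tI$ |
| Wye–delta | $\Pi$ | $\Gamma$ | $y_tI$ |
| Wye-g–wye, wye–wye, delta–delta | $\Pi$ | $\Pi$ | $y_tI$ |
| Open-delta–open-delta | $\Gamma_2$ | $\Gamma_2$ | $y_tI$ |
| Open-wye–open-delta | $E$ | $\Gamma_2$ | $y_tI$ |

The products $P_{en}^TD_eP_{en}$ and $P_{en}^TD_eP_{em}$ are the unmodified self- and mutual admittances of [1], apart from line shunts. The SVR gain $A_{\rm v}$ is real and invertible, and it is diagonal for wye SVRs. Closed-delta and open-delta SVRs are three-phase and satisfy $A_{\rm v}\mathbf 1=\mathbf 1$. Elements in the first three rows are called *conducting*.

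Let $H_n$ be the total shunt admittance at bus $n$, including line shunts and constant-impedance loads. The Y-Bus is
$$Y=\sum_e A_e^TD_eA_e+\operatorname{blkdiag}(H_n).\tag{1}$$
This is the matrix $\mathbf Y+\mathbf Y_{\rm L}$ of [1] before modification. The load-flow equation is
$$Yv=i(v)-Y_{\rm NS}v_{\mathrm S},\tag{2}$$
where $i(v)$ collects the constant-power and constant-current injections. The slack term $Y_{\rm NS}v_{\mathrm S}$ is a sum of vectors in the ranges of the $A_e^T$.

## IV. Invertibility of the Unmodified Bus Admittance Matrix

The following assumptions are used.

- **A1)** Every $H_n$ is passive. Every edge is either *lossy*, with $\operatorname{Re}D_e\succ0$, or *lossless*, with $D_e=-jB_e$ for a real $B_e\succ0$. A non-slack end of a lossless edge is a *terminal*.
- **A2)** An *anchor* is $\mathrm S$, a bus with $\operatorname{Re}H_n\succ0$, or a non-terminal bus with $H_n$ invertible. Every terminal either has $\operatorname{Im}H_n\preceq0$, or is reached from an anchor by a path of lossy conducting edges, each using all phases of the bus it enters.
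- **A3)** There is a spanning tree rooted at $\mathrm S$ in which each edge uses all phases of the bus it enters.
- **A4)** A *grounding bus* is $\mathrm S$, the wye-g side of a wye-g–delta transformer, or a bus with $H_n\mathbf 1\ne0$. A bus is *earthed* if it is a grounding bus or descends from one through conducting tree edges. Every open-wye winding is at an earthed bus. Every wye SVR has an earthed end, which is the parent end if the SVR is a tree edge.

These assumptions reflect usual practice. A2 is vacuous when all edges are lossy. It also holds at any terminal joined by a lossy three-phase line to a non-terminal bus with invertible shunt admittance, such as line charging. A3 describes a main feeder with laterals and permits arbitrary additional loops. A4 places devices that need a neutral on grounded circuits.

Define $L=\sum_{e\text{ lossless}}A_e^TB_eA_e\succeq 0$, so that
$$(Lx)_n=\sum_{e=(n,m)\text{ lossless}}P_{en}^TB_e(P_{en}x_n-P_{em}x_m).\tag{3}$$
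Under A1, $\operatorname{Re}Y$ is a sum of positive semidefinite terms. By Lemma A.1 in Appendix A, the null space of $Y$ is spanned by real vectors, and a real $x$ satisfies $Yx=0$ if and only if
$$A_ex=0\ \ (e\text{ lossy}),\qquad (\operatorname{Re}H_n)x_n=0,\qquad(\operatorname{Im}H_n)x_n=(Lx)_n\ \ (\text{all }n).\tag{4}$$

**Theorem 1.** *Under A1–A2, $Yx=0$ if and only if $A_ex=0$ for all edges and $H_nx_n=0$ for all $n$.*

*Proof:* Sufficiency follows from (1). For necessity, it is enough to consider a real $x$ satisfying (4).

At a non-terminal bus, $(Lx)_n=0$ and hence $H_nx_n=0$. Together with (4), this shows that $x$ vanishes at every anchor. If an edge of a path in A2 enters bus $m$, then $P_{em}$ is invertible. Hence $x$ vanishes along each such path.

It follows that $x_n^T(\operatorname{Im}H_n)x_n\le0$ for all $n$. Summing and using (4) gives $x^TLx\le0$, so $A_ex=0$ on the lossless edges too. Then $Lx=0$, and (4) yields $H_nx_n=0$. ∎

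A *zone* is a connected component of the graph formed by all buses and the conducting edges. A zone is *floating* if it contains no grounding bus. Its *indicator* has $x_n=\mathbf 1$ on the zone and $x_n=0$ elsewhere.

**Theorem 2.** *Under A1–A4, the indicators of the floating zones form a basis of the null space of $Y$. In particular, $Y$ is invertible if and only if no zone is floating.*

*Proof:* By A4, a floating zone contains no wye SVR and no open-wye winding. Its indicator therefore satisfies $A_ex=0$ on all conducting edges. Every non-conducting edge has $P_{en}\mathbf 1=0$ at each end $n$ in the zone, and $H_n\mathbf 1=0$ throughout the zone. Thus the indicators are null vectors. They are independent because their supports are disjoint.

Conversely, let $x$ satisfy the equations of Theorem 1. We show by induction down the tree that $x_m=z_m\mathbf 1$ for a scalar $z_m$, with $z_m=0$ if $m$ is earthed. This holds at $\mathrm S$. Let $e$ join a parent $n$ to its child $m$.

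- If $e$ is conducting and is not a wye SVR, then $x_m=z_n\mathbf 1$ by A3.
- If $e$ is a wye SVR, then $z_n=0$ by A4, so $x_m=0$.
- If $e$ is not conducting, then either $P_{en}\mathbf 1=0$ or $n$ is earthed. Hence $P_{em}x_m=0$, and A3 gives $x_m\in\operatorname{span}(\mathbf 1)$.

The first two cases also carry the value zero down conducting edges. It remains to consider a grounding bus $m$. If $H_m\mathbf 1\ne0$, then $H_mx_m=0$ gives $z_m=0$. Otherwise $x_m=\Gamma x_l$ for a neighbor $l$, and $\mathbf 1^T\Gamma=0$ gives $z_m=0$. This completes the induction.

Now $z_n=z_m$ across every conducting edge, in the tree or not; for a wye SVR both values are zero by A4. So $z$ is constant on each zone and vanishes on zones that are not floating. ∎

**Remark 1.** Theorem 2 contains [1, Theorem 3], where all buses and edges are three-phase. The real part of the modified matrix of [1] has the form (1) with lossy edges only. The modification adds parallel resistive lines and positive definite shunts, and after it both ends of every non-conducting edge are grounding buses. Hence every bus is earthed, the real part is nonsingular, and Lemma A.1 gives invertibility. The same argument covers the three-phase case of [1, Theorem 6] and, after multiplication by $j$, that of [1, Theorem 7]. The idea of propagating zeros from the slack bus is taken from [1], [2].

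**Remark 2.** The count can fail without A3 or A4, although Theorem 1 still applies. For A3, tie bus $n$ to $\mathrm S$ on phase $a$ and bus $m$ to $\mathrm S$ on phases $b,c$, and join them by a delta–delta transformer. No zone is floating, yet $x_n=(0,1,1)$, $x_m=(-1,0,0)$ is a null vector. For A4, connect to $\mathrm S$, in sequence, a delta–delta transformer, a wye SVR with unequal ratios, and a balanced resistive delta load. One zone is floating, yet $Y$ is invertible.

The next corollary justifies the familiar practice of giving each island a reference.

**Corollary 1.** *Assume A1–A4 and let there be $\nu$ floating zones. In each, connect one phase of one bus to ground through any nonzero admittance. The resulting matrix $\tilde Y$ is invertible, and no modification of rank below $\nu$ achieves this.*

*If the loads in floating zones are delta-connected, every solution of (2) with $\tilde Y$ solves (2) with $Y$. Every solution with $Y$ arises in this way, up to a constant on each floating zone.*

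*Proof:* Let the columns of $N$ be the indicators, and let those of $F$ be the chosen coordinate vectors. Then $F^TN=I$, $N^TY=0$, and $\tilde Y=Y+F\Lambda F^T$ with $\Lambda$ invertible. If $\tilde Yv=g$ and $N^Tg=0$, multiplication by $N^T$ gives $F^Tv=0$, and hence $Yv=g$.

For $g=0$, Theorem 2 gives $v=Nc$ with $c=F^Tv=0$, so $\tilde Y$ is invertible. The rank bound holds because $Y$ has nullity $\nu$.

Delta injections sum to zero at each bus and $A_eN=0$, so $N^T$ annihilates the right-hand side of (2). Thus solutions with $\tilde Y$ are solutions with $Y$. Finally, delta injections depend only on voltage differences. So if $v$ solves (2) with $Y$, then $v-NF^Tv$ solves it with $\tilde Y$. ∎

## V. Extensions

Assumptions A2–A4 are now dropped. Resonance becomes possible, and we ask when invertibility holds for all values of the shunts. We use the fact that a finite union of proper subspaces of a real vector space is nowhere dense.

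### A. Invertibility under all passive loads

Let $Y$ be any passive matrix. Load locations are described by subspaces $R_1,\dots,R_p\subseteq\mathbb R^J$. Load $i$ is a passive matrix $M_i$ whose real and imaginary parts have range in $R_i$.

For a wye load on one phase, $R_i$ is a coordinate axis. For a delta load, it is $\mathbf 1^\perp$ in the block of that bus. In both cases, purely reactive loads of [1] realize $jB$ for every real symmetric $B$ with range in $R_i$.

Set $W_0=\ker\operatorname{Re}Y\subseteq\mathbb R^J$ and
$$W_{r+1}=\Big\{x\in W_r:\ (\operatorname{Im}Y)x\in\sum_{i:\,R_i\not\perp W_r}R_i\Big\}.$$
These subspaces decrease, so they reach a fixed point $W_*$ within $J$ steps of linear algebra.

**Theorem 3.** *The matrix $Y+\sum_iM_i$ is invertible for all loads if and only if $W_*=\{0\}$. Otherwise, purely reactive loads make it singular.*

*Proof:* Suppose the matrix is singular. Lemma A.1 gives a real $x\neq0$ in $W_0$ with $(\operatorname{Im}Y)x=-\sum_i(\operatorname{Im}M_i)x$. If $x\in W_r$, the terms with $R_i\perp W_r$ vanish by symmetry, so $x\in W_{r+1}$. Thus $x\in W_*$.

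Conversely, let $W_*\ne\{0\}$ and $\mathcal I=\{i:R_i\not\perp W_*\}$. Choose a nonzero $x\in W_*$ that is orthogonal to no $R_i$ with $i\in\mathcal I$. Write $-(\operatorname{Im}Y)x=\sum_{i\in\mathcal I}h_i$ with $h_i\in R_i$. Lemma A.2(i) provides purely reactive loads with $M_ix=jh_i$. With the other loads set to zero, $x$ is a null vector. ∎

### B. Invertibility under all capacitances

The loads in Theorem 3 may have either sign of susceptance. For line charging and capacitor banks, the sign is known. Assume A1 and the following.

- **A5)** $(\operatorname{Re}H_n)u=0$ implies $H_nu=0$.

Thus $H_n$ now holds only dissipative shunts. A lossless shunt reactor can be entered as a lossless edge to $\mathrm S$, since this subsection allows arbitrary real matrices $P_{en}$. Capacitances enter through
$$Y(C)=Y+j\operatorname{blkdiag}(C_n).$$
We call $C$ *admissible* if each $C_n$ is real and positive semidefinite with a prescribed range $U_n$. Bus $n$ is *full* if $U_n=\mathbb R^{|\Omega_n|}$, as when it meets a charged line carrying all its phases. The network is *robustly invertible* if $Y(C)$ is invertible for every admissible $C$.

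By (4), a real $x$ is a null vector of $Y(C)$ if and only if
$$A_ex=0\ \ (e\text{ lossy}),\qquad H_nx_n=0,\qquad C_nx_n=(Lx)_n\ \ (\text{all }n).\tag{5}$$
For a set $\mathcal Q$ of non-slack buses, let $W(\mathcal Q)$ be the space of $x\in\mathbb R^J$ such that

- $A_ex=0$ on lossy edges;
- $H_nx_n=0$ and $(Lx)_n\in U_n$ for all $n$;
- $x_n\perp U_n$ and $(Lx)_n=0$ for $n\in\mathcal Q$.

Bus $n$ is *idle* for $x$ if $P_{en}x_n=0$ for every lossless edge $e$ at $n$. The *closure* $\overline{\mathcal Q}$ is obtained by repeatedly adding a bus that is idle for every vector of the current space $W(\mathcal Q)$. The spaces only shrink, so the order does not matter.

A lossless edge is *regular* if its terminals are full and it lies on no cycle avoiding $\mathrm S$. Let $\mathcal K$ be the set of terminals of the remaining lossless edges.

The following lemma shows that, outside $\mathcal K$, the sign restriction on the capacitances can be met automatically.

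**Lemma 1.** *Let $0\ne x\in W(\mathcal Q)$. Suppose that $x_n^T(Lx)_n>0$ for $n\in\mathcal K\setminus\mathcal Q$, and that no non-slack bus outside $\mathcal K\cup\mathcal Q$ is idle for $x$. Then $Y(C)$ is singular for some admissible $C$.*

*Proof:* For a lossless edge $e=(n,m)$, put $c_e=(P_{en}x_n)^TB_eP_{em}x_m$. By (3),
$$x_n^T(Lx)_n=\sum_{e\text{ lossless at }n}\big[(P_{en}x_n)^TB_eP_{en}x_n-c_e\big].\tag{6}$$
Suppose that a regular edge $e=(n,m)$ has $c_e>0$. Then $x_n$ and $x_m$ are nonzero. Neither end is $\mathrm S$, and since both are full, neither is in $\mathcal Q$. Delete $\mathrm S$ and $e$ from the graph, and negate $x$ on the component containing $m$. This component does not contain $n$.

Every other edge has both ends negated, neither end negated, or an end at $\mathrm S$. So $(Lx)_l$ changes at most in sign for $l\ne n,m$. The space $W(\mathcal Q)$ places no condition on $(Lx)_n$ or $(Lx)_m$, so $x$ remains in it. The number $c_e$ changes sign, and all other terms in (6) are unchanged.

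Repeat until $c_e\le0$ on all regular edges. None of the sums (6) has decreased. For $n\notin\mathcal K\cup\mathcal Q$, all lossless edges at $n$ are regular and $n$ is not idle, so (6) is positive. Hence (6) is positive for every $n\notin\mathcal Q$. Lemma A.2(ii) now gives an admissible $C$ satisfying (5). ∎

**Theorem 4.** *Assume A1 and A5.*

*(a) The network fails to be robustly invertible if and only if there exist $\mathcal Q\subseteq\mathcal K$ and a nonzero $x\in W(\overline{\mathcal Q})$ with*
$$x_n^T(Lx)_n>0\qquad\text{for all }n\in\mathcal K\setminus\mathcal Q.\tag{7}$$

*(b) If $\mathcal K=\emptyset$, the network is robustly invertible if and only if $W(\overline\emptyset)=\{0\}$. The answer does not depend on the lossy admittances $D_e$ or on the reactances of the lossless transformers.*

*(c) For each fixed $|\mathcal K|$, robust invertibility is decidable in polynomially many arithmetic operations.*

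*Proof:* (a) Let $x\ne0$ satisfy (5), and set $\mathcal Q=\{n\in\mathcal K:C_nx_n=0\}$. Then $x\in W(\mathcal Q)$ and (7) holds. If a bus $n$ is idle for $x$, then (6) gives $x_n^TC_nx_n=0$. Hence $x_n\perp U_n$ and $(Lx)_n=0$. So $x$ survives every step of the closure.

Conversely, let $\mathcal Q$ and $x$ be as stated. For each $n\notin\overline{\mathcal Q}$, the vectors for which $n$ is idle form a proper subspace of $W(\overline{\mathcal Q})$. A small perturbation of $x$ avoids these subspaces and preserves (7). Apply Lemma 1 with $\overline{\mathcal Q}$.

(b) The criterion is a case of (a), and the lossy $D_e$ do not appear in it. Replace $B_e$ by $\beta B_e$, with $\beta>0$, on one edge $e=(n,m)$. This affects $W(\mathcal Q)$ only if one end, say $n$, is in $\mathcal Q$ and $m\notin\mathcal Q\cup\{\mathrm S\}$. Then $x_n=0$, and $B_e$ enters only through the term $P_{en}^TB_eP_{em}x_m$ of $(Lx)_n=0$.

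Dividing $x$ by $\beta$ on the component of $m$ used in Lemma 1 maps the old space onto the new one. It also preserves idleness. Hence the closure and the final dimension are unchanged.

(c) There are $2^{|\mathcal K|}$ sets $\mathcal Q$, and each $W(\overline{\mathcal Q})$ is found by linear algebra. This settles the case $\mathcal Q=\mathcal K$. Otherwise, by homogeneity, (7) is solvable exactly when the equations $x_n^T(Lx)_n-s_n^2=1$, $n\in\mathcal K\setminus\mathcal Q$, have a real solution with $x\in W(\overline{\mathcal Q})$. By [12, Theorem 1.2 and Corollary 1.6], real solvability of $k$ quadratic equations in $d$ unknowns is decidable in $(2d)^{O(k)}$ arithmetic operations. Here $k\le|\mathcal K|$ and $d\le J+k$. ∎

**Remark 3.** Admissible capacitances may couple the phases arbitrarily, as the line shunts of [1] may. For a smaller class, such as diagonal banks, the criterion remains sufficient for invertibility, but necessity is not claimed.

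### C. A marking procedure for radial feeders

In addition to A1 and A5, assume the following.

- **A6)** The network is a tree with three-phase buses and edges, and every non-slack bus is full. All lossless edges are transformers. Every SVR has an end that is not a terminal. Each $H_n$ has null space $\{0\}$ (wye load), $\operatorname{span}(\mathbf 1)$ (delta load), or the whole space (no load).

Put $V_0=\operatorname{span}(\mathbf 1)$ and $V_1=\mathbf 1^\perp$. An edge $e$ *sees* $\sigma\in\{0,1\}$ at $n$ if $P_{en}$ is nonzero on $V_\sigma$. It *passes* $\sigma$ if it sees $\sigma$ at both ends. Place marks $0$ and $1$ on the buses until none of the following rules adds a mark.

- **(R1)** $\mathrm S$ gets both marks. Bus $n$ gets $\sigma$ if $H_n$ is nonzero on $V_\sigma$.
- **(R2)** Let a lossy edge $(n,m)$ see $\sigma$ at $n$. If $m$ has $\sigma$, or the edge does not see $\sigma$ at $m$, then $n$ gets $\sigma$.
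- **(R3)** If $n$ has every mark that a lossless edge sees at $n$, then $n$ gets both marks.
- **(R4)** Let $n\ne\mathrm S$ have both marks. If exactly one lossless edge at $n$ passes $\sigma$ and leads to a bus lacking $\sigma$, then that bus gets $\sigma$.

Rule R4 is a per-sequence form of the zero-forcing rule used in [9]. With counters at each bus, the procedure takes linear time.

**Theorem 5.** *Under A1, A5, and A6, the feeder is robustly invertible if and only if every bus receives both marks.*

*Proof:* By Table I, the equation $A_ex=0$ of any edge other than an SVR splits into a $V_0$ part and a $V_1$ part. In each part, each end enters either bijectively or not at all. Also, if $x_n=0$, then
$$(Lx)_n=-\sum_{e=(n,m)\text{ lossless}}b_eP_{en}^TP_{em}x_m,\tag{8}$$
where $B_e=b_eI$. On $V_\sigma$, the map $P_{en}^TP_{em}$ is an automorphism if $e$ passes $\sigma$, and is zero otherwise.

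Let $x$ satisfy (5). We claim that $x_n\perp V_\sigma$ whenever $n$ has mark $\sigma$. At non-terminal buses $x$ vanishes, so it vanishes at both ends of every SVR. With this, R1 and R2 preserve the claim by the first two conditions of (5). In R3, bus $n$ is idle, so $x_n=0$ by (6). Rule R4 preserves the claim by (8). If all marks are placed, then $x=0$.

Now suppose that some mark is missing, and let $\mathcal Q$ be the set of doubly marked non-slack buses. By R1–R3, both ends of each SVR are doubly marked. For each $\sigma$, we construct $x^\sigma$ from the root down, with $x_n^\sigma\in V_\sigma$ nonzero exactly at the buses lacking $\sigma$. The children of a bus $n$ are treated as follows.

- A child across a lossy edge passing $\sigma$ gets the value determined by $A_ex^\sigma=0$. By R2, this agrees with its mark.
- If $n\in\mathcal Q$, consider the lossless edges at $n$ that pass $\sigma$ and lead to buses lacking $\sigma$. By R4, there are none or at least two. At most one leads to the parent, so nonzero values for these children can make (8) vanish.
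- Any other child gets an arbitrary value that agrees with its mark.

A lossy edge that does not pass $\sigma$ sees it only at a marked end, if at all, so its equation holds. Rule R1 gives $H_nx_n^\sigma=0$. Hence $x=x^0+x^1$ is a nonzero vector of $W(\mathcal Q)$. By R3, no non-slack bus outside $\mathcal Q$ is idle. Since $\mathcal K=\emptyset$, Lemma 1 applies. ∎

### D. Limits of tractability

Unless P = NP, neither requirement in the definition of a regular edge can be dropped while retaining a polynomial-time test.

**Theorem 6.** *For three-phase networks with rational data, deciding robust invertibility is coNP-hard in each of the following cases:*

*(a) all terminals are full and there are no SVRs;*

*(b) the network is radial, each bus meets at most one lossless edge, and all SVR ratios lie in $[0.9,1.1]$.*

The proof is in Appendix B. Case (b) uses rational ratios of high precision, so it does not address a fixed tap grid.

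## VI. Examples

Let a lossy line join $\mathrm S$ to a bus $n$, which feeds leaf buses through transformers with $y_t=-j$. All non-slack buses are full and have no loads.

1. *One delta–delta transformer.* Rule R2 marks $n$. The leaf gets mark $1$ by R4 and mark $0$ by R3. The Y-Bus is therefore invertible for all capacitances. Its real part is singular and its imaginary part is not negative definite, so neither argument of [1] applies.
2. *One transformer with delta at $n$ and wye-g at the leaf $m$.* The leaf never gets mark $0$. Indeed, $x_n=0$, $x_m=\mathbf 1$ is a null vector when $C_m=I$. The positive-sequence circuit is that of Example 1 up to a phase shift, so a balanced analysis misses this resonance. Adding a charged lossy line from $m$ to a new bus restores robust invertibility by R3 and R2.
3. *Two delta–delta transformers, with leaves $m$ and $m'$.* Rule R4 does not apply. For $C_m=C_{m'}=I$, any nonzero $x_m=-x_{m'}\in\mathbf 1^\perp$ with $x_n=0$ is a null vector.

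## VII. Concluding Remarks

This paper replaced sufficient conditions on a modified Y-Bus by exact conditions on the original one. Under practical wiring assumptions, floating zones account for the whole null space, and one grounding per zone removes it. For general networks, invertibility under all passive loads and under all capacitances was characterized. The capacitance problem is tractable when boundedly many lossless elements lie on loops or have rank-deficient terminal capacitance, and it is coNP-hard when either bound is removed.

## Appendix A: Useful Linear Algebra Results

The first lemma is a variant of [1, Lemma 1] and [6, Lemma 5].

**Lemma A.1.** *Let $G+jB$ be passive, with $G,B$ real. Then $(G+jB)x=0$ if and only if $Gx=Bx=0$. In particular, the null space is spanned by real vectors.*

*Proof:* Both $x^HGx$ and $x^HBx$ are real, so a null vector has $x^HGx=0$. Since $G\succeq0$, this gives $Gx=0$, and then $Bx=0$. The converse is immediate. ∎

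**Lemma A.2.** *Let $U$ be a real subspace, $h\in U$, and $x$ a real vector.*

*(i) If $x\not\perp U$, then $Bx=h$ for some real symmetric $B$ with range in $U$.*

*(ii) There is $C\succeq0$ with range $U$ and $Cx=h$ if and only if either $x^Th>0$, or both $x\perp U$ and $h=0$.*

*Proof:* Let $\Theta$ be the orthogonal projector onto $U$, and put $y=\Theta x$. For (i), take
$$B=\frac{hy^T+yh^T}{y^Ty}-\frac{(h^Ty)\,yy^T}{(y^Ty)^2}.$$
In (ii), necessity holds because either $x^TCx>0$ or $Cx=0$. If $x\perp U$ and $h=0$, take $C=\Theta$. If $x^Th>0$, take
$$C=\frac{hh^T}{y^Th}+\Big(\Theta-\frac{yy^T}{y^Ty}\Big).$$
Then $Cx=h$. Both terms are positive semidefinite with range in $U$. Within $U$, the second vanishes only on $\operatorname{span}(y)$, where the first is definite. ∎

## Appendix B: Proof of Theorem 6

In both parts, lines have $Z=I$ and lossless edges are wye-g–wye-g transformers with $y_t=-j$. Non-terminal buses have $U_n=\{0\}$. We reduce an NP-complete problem [13] to the existence of a nonzero real solution of (5) for some admissible $C$.

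### 1. Meshed networks

We reduce from not-all-equal 3SAT. The use of sign constraints is in the spirit of [9], [14].

Set $H_n=\Pi$ at every non-slack bus, so that $x_n=z_n\mathbf 1$. A line forces equal values of $z$ at its ends. By Lemma A.2(ii), a full terminal imposes exactly the condition
$$\operatorname{sign}z_n=\operatorname{sign}\sum_{(n,m)\text{ lossless}}(z_n-z_m).\tag{9}$$
Two subnetworks are used.

*Adder.* Tie a hub to $\mathrm S$ by a line and join it to new buses by lossless edges. Condition (9) holds automatically at the new buses. At the hub it says that their values sum to zero. Tie all but one of them to existing buses by lines. The last then carries the negative sum of the chosen values. Repeating this produces any linear form with small integer coefficients.

*Comparator.* Join two new buses by a lossless edge. By (9), their values have opposite signs or are both zero. Tie them by lines to buses carrying $\varphi-\psi$ and $\varphi+\psi$. This imposes the relation $\varphi\lhd\psi$, meaning that $|\varphi|<|\psi|$ or $\varphi=\psi=0$.

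Create a bus with value $r$, and a bus with value $u_i$ for each Boolean variable. Represent literals by $\pm u_i$, and let $\varphi_c$ be the sum of the three literals of clause $c$. For all $i$ and $c$, impose
$$r\lhd u_i,\qquad u_i\lhd2r,\qquad\varphi_c\lhd3r.$$
All bus values are linear in $(r,u)$, and $r=0$ forces $u=0$. Hence a nonzero solution has $|u_i|>|r|>0$ and $|\varphi_c|<3|r|$. No clause can then have three literals of the same sign. Conversely, a not-all-equal assignment gives the solution $r=2$, $u_i=\pm3$. This proves (a).

### 2. Radial networks

We reduce from PARTITION: given positive integers $w_1,\dots,w_p$ with sum $w$, decide whether $\sum_k\sigma_kw_k=0$ for some signs $\sigma_k$.

An "SVR $(g_1,g_2,g_3)$" is a wye SVR imposing $x_m=\operatorname{diag}(g_1,g_2,g_3)x_n$. A resistor between two phases forces their voltages to be equal. A lossy delta–delta transformer imposes $x_m-x_n\in\operatorname{span}(\mathbf 1)$.

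*Comparator.* From a bus with voltage $(x^a,x^b,x^c)$, attach in sequence an SVR $(\mu,1,1)$ to a bus $n$, a lossless edge to a bus $m$, and an SVR $(\rho,1,1)$ to a leaf with an $a$–$b$ resistor. Let $U_n=U_m=\operatorname{span}(d)$, where $d=(1,-1,0)^T$.

Put $\delta_n=d^Tx_n$ and $\delta_m=d^Tx_m$. The capacitor conditions in (5) read
$$x_n-x_m=\gamma_n\delta_nd=-\gamma_m\delta_md\qquad\text{for some }\gamma_n,\gamma_m>0.$$
They are solvable exactly when $x_n-x_m\in\operatorname{span}(d)$ and either $\delta_n\delta_m<0$ or $\delta_n=\delta_m=0$. The first requirement and the leaf equation $x_m^b=\rho x_m^a$ determine $x_m$ linearly, with
$$\delta_n=\mu x^a-x^b,\qquad\delta_m=\frac{1-\rho}{1+\rho}(\mu x^a+x^b).$$
Thus the comparator allows $x^a=x^b=0$. Otherwise it imposes $|x^b|<\mu|x^a|$ if $\rho=1.05$, and $|x^b|>\mu|x^a|$ if $\rho=0.95$.

*Main feeder.* Join $\mathrm S$ by a lossless edge to a full bus $0'$ with $H_{0'}=\operatorname{diag}(0,1,1)$. This allows exactly the voltages $x_{0'}=(h,0,0)$, $h\in\mathbb R$.

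Set $w_{p+1}=-w$, $m_0=20w$, and $m_k=m_{k-1}-w_k$. For $k=1,\dots,p+1$, join $(k-1)'$ to a bus $k$ by a lossy delta–delta transformer. Join $k$ to a bus $k'$ by an SVR $(1,1,m_{k-1}/m_k)$.

Along this feeder $x^a-x^b=h$, and each $t_k=x_k^b$ is a new free variable. The differences $s_k=x_{k'}^c-x_{k'}^b$ satisfy $s_0=0$ and $m_ks_k=m_{k-1}s_{k-1}+w_kt_k$. A $b$–$c$ resistor at bus $(p+1)'$ therefore imposes
$$\sum_{k=1}^pw_k(t_k-t_{p+1})=0.\tag{10}$$

*Laterals.* Let $\lambda=0.96$, $\eta=1/(100w)$, and $f(r)=r/(1-r)$. At bus $p+1$, attach an SVR $(\lambda^2,1,1)$ ending in an $a$–$b$ resistor. This forces $t_{p+1}=f(\lambda^2)h$.

At each bus $k\le p$, attach comparators with $(\mu,\rho)=(\lambda+\eta,1.05)$ and $(\lambda-\eta,0.95)$. Since $x_k^a=h+t_k$, they require either $h=t_k=0$, or
$$h\ne0,\qquad t_k=f(r_k)h,\qquad|r_k-\sigma_k\lambda|<\eta\ \text{ for some sign }\sigma_k,$$
where $r_k=x_k^b/x_k^a$. The network is radial, and all SVR ratios lie in $[0.9,1.1]$.

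*Equivalence.* All voltages are linear in $(h,t)$, and $h=0$ forces $t=0$. So a nonzero solution can be scaled to $h=1$. Note that
$$f(\pm\lambda)-f(\lambda^2)=\pm\kappa,\qquad\kappa=\frac{\lambda}{1-\lambda^2}>12,$$
and that $|f'(r)|\le0.03^{-2}$ for $|r|\le0.97$. Then (10) gives
$$\kappa\Big|\sum_{k=1}^p\sigma_kw_k\Big|\le\frac{w\eta}{0.03^2}<12.$$
The sum is an integer, so it is zero. Conversely, a partition gives the solution with $h=1$ and $t_k=f(\sigma_k\lambda)$ for $k\le p$. This proves (b). ∎

## References

[1] M. Bazrafshan and N. Gatsis, "Comprehensive modeling of three-phase distribution systems via the bus admittance matrix," arXiv:1705.06782, 2017.

[2] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," arXiv:1602.08372, 2016.

[3] A. M. Kettner and M. Paolone, "On the properties of the compound nodal admittance matrix of polyphase power systems," arXiv:1712.08764, 2017.

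[4] S. H. Low, "Reverse Kron reduction of multi-phase radial network," arXiv:2403.17391, 2024.

[5] M. J. Gorman and J. J. Grainger, "Transformer modelling for distribution system studies part II: Addition of models to YBUS and ZBUS," *IEEE Trans. Power Del.*, vol. 7, no. 2, pp. 575–580, 1992.

[6] D. Turizo and D. K. Molzahn, "Invertibility conditions for the admittance matrices of balanced power systems," arXiv:2012.04087, 2020.

[7] D. M. Anderson and B. F. Wollenberg, "Solving for three phase conductively isolated busbar voltages using phase component analysis," *IEEE Trans. Power Syst.*, vol. 10, no. 1, pp. 98–108, 1995.

[8] Y. Xie, H. Xu, and S. Low, "Three-phase DistFlow models with transformers: Structure and closed-form solutions," arXiv:2612.23470, 2026.

[9] F. Koerts, M. Bürger, A. van der Schaft, and C. De Persis, "Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems," arXiv:1709.02629, 2017.

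[10] S. E. Tuna, "Structural analysis of synchronization in networks of linear oscillators," arXiv:1912.12078, 2019.

[11] M.-S. Chen and W. E. Dillon, "Power system modeling," *Proc. IEEE*, vol. 62, no. 7, pp. 901–915, 1974.

[12] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity*, vol. 14, 2005; arXiv:cs/0403008.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[14] V. Klee, R. Ladner, and R. Manber, "Signsolvability revisited," *Linear Algebra Appl.*, vol. 59, 1984.
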